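# Limits of lag selection in nonparametric moving averages

Claude

*Autonomous unpublished manuscript*

Linear subset ARMA models can be selected by regressing the series on proxies for its latent innovations. We ask how far this programme extends to nonparametric components, and find a barrier in the smallest such model. The model has Gaussian innovations and one active moving-average lag, whose component has standard deviation at least $\delta$. For Lipschitz components with a large constant $L$, the minimax sample size for finding the lag lies between $\delta^{-c\sqrt L}$ and $\delta^{-C\sqrt L\log L}$ as $\delta\to0$. For Hölder components of order $r<1$, no polynomial sample size suffices, and for $1/2<r<1$ the minimax sample size is $\exp\{\delta^{-(1-r)/(2r)+o(1)}\}$. The lower bounds apply to every procedure and persist among invertible models, provided that no common speed of inversion is imposed. With non-Gaussian innovations and a discontinuous component, the series can be exactly i.i.d.

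AMS 2000 subject classifications: Primary 62M10; secondary 62C20, 62G20.

Keywords and phrases: Additive models, Dither, Invertibility, Latent innovations, Minimax lower bound.

## 1. INTRODUCTION

Let $\{y_t\}$ be the stationary process given by the nonlinear moving average

$$y_t=g(\epsilon_{t-j})+\epsilon_t, \tag{1}$$

where the innovations $\epsilon_t$ are i.i.d. and unobserved, the function $g$ is unknown, and the lag $j$ is an unknown element of $\{1,\ldots,q\}$. The task is to find $j$ from $y_1,\ldots,y_T$.

For linear $g$, this is the simplest subset ARMA selection problem. Building on [5], Chen and Chan [3] treated the general linear problem by an adaptive Lasso regression in which long-autoregression residuals stand in for the innovations. They closed by asking for nonparametric versions of automatic selection methods, and pointed to the additive framework. The additive counterpart of their model is

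$$y_t=\sum_{\ell=1}^p f_\ell(y_{t-\ell})+\sum_{\ell=1}^q g_\ell(\epsilon_{t-\ell})+\epsilon_t .$$

It contains (1), so a lower bound for (1) limits any such extension that admits the same component functions.

Earlier work suggests that the cost should be modest. For additive regression with observed, bounded covariates and components of smoothness $r>1/2$, [8] obtained the squared error rate $T^{-2r/(2r+1)}$, up to a logarithm, and gave conditions for consistent selection. The Hölder constant does not enter the exponent. For nonparametric GARCH models, where a regressor is latent but follows a contracting recursion, [11] obtained nearly the usual regression rates. Moment estimation of a parametric nonlinear moving average was studied by [12], and the invertibility of nonlinear models by [4] and [2]. In linear non-Gaussian models, inference is possible even without invertibility [15]. We know of no earlier result showing that latent innovations make lag selection in (1) slower than in regression.

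We show that they can make it exponentially slower. Take standard normal innovations, fix $q\ge2$, and let $T^*(\delta)$ be the minimax sample size when $g(\epsilon_t)$ has standard deviation at least $\delta$. For linear $g$, sample autocovariances find the lag from $O(\delta^{-2})$ observations. For $L$-Lipschitz $g$, with $L$ large and $\delta$ small, we prove

$$\delta^{-c\sqrt L}\le T^*(\delta)\le\delta^{-C\sqrt L\log L}.$$

For Hölder $g$ of order $1/2<r<1$, a range allowed in [8], we prove

$$\log T^*(\delta)=\delta^{-(1-r)/(2r)+o(1)},$$

however small the Hölder constant. The weakest signal that can be located uniformly over this class therefore has size $(\log T)^{-2r/(1-r)+o(1)}$. The lower bound also holds for $0<r\le1/2$.

The lower bounds use a periodic $g$ that conceals itself. The term $g(\epsilon_{t-j})$ blurs the phase of $\epsilon_t$ in $y_t$, and this phase is all that the next term $g(\epsilon_t)$ depends on.

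Several ingredients are borrowed. Hiding a phase by independent noise is the idea of dither [13, 16], and the higher-order condition we need is that of Strang and Fix [14]. Matching moments of Gaussian mixtures is a standard device for lower bounds [10]. The square root comes from the fact that positive quadrature of degree $m$ takes about $m^2$ equally spaced nodes [17]; see [1] for related uses of Chebyshev polynomials. What we add is a process that supplies its own dither, and a proof that for $r>1/2$ no function, periodic or not, hides its lag much better.

## 2. A LAG SELECTION PROCEDURE BASED ON TRIPLES

We first describe the procedure that will nearly attain the lower bounds. Write $\epsilon$ for a generic innovation, suppose that $\epsilon$ and $g(\epsilon)$ have mean zero, and set

$$D_\ell(u,v)=E\{y_t\exp(iuy_{t-\ell}+ivy_{t-2\ell})\}.$$

If $\ell>j$, then $y_t$ is independent of $(y_{t-\ell},y_{t-2\ell})$, so $D_\ell\equiv0$. At the true lag, independence of the innovations gives

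$$D(u,v):=D_j(u,v)=G(u)H(u,v)\chi(v), \tag{2}$$

where

$$G(u)=E\{g(\epsilon)e^{iu\epsilon}\},\qquad H(u,v)=Ee^{iug(\epsilon)+iv\epsilon},\qquad \chi(v)=Ee^{ivg(\epsilon)}.$$

In particular, $D(u,0)=G(u)\chi(u)$.

Given a frequency bound $B\ge1$ and a level $\gamma\in(0,1)$, the procedure has three steps.

I. Form the grid $\Gamma=(\gamma^2\mathbb Z)^2\cap[-B,B]^2$.

II. For $1\le\ell\le q$ and $(u,v)\in\Gamma$, compute
$$\hat D_\ell(u,v)=\frac1{T-2q}\sum_{t=2q+1}^T y_t\exp(iuy_{t-\ell}+ivy_{t-2\ell}).$$

III. Select the largest $\ell$ with $\max_\Gamma|\hat D_\ell|\ge\gamma/2$, or $\ell=1$ if there is none.

## 3. THE MINIMAX SAMPLE SIZE

### 3.1 Assumptions and preliminary results

Fix $q\ge2$, $0<r\le1$ and $L>0$. The assumptions for this section are as follows.

A1. The innovations are independent standard normal variables, with density $\phi$.

A2. $|g(x)-g(x')|\le L|x-x'|^r$ for all real $x,x'$.

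A3. $Eg(\epsilon)=0$ and $Eg(\epsilon)^2\ge\delta^2$, where $\delta>0$.

Let $\mathcal G(\delta)$ be the class of functions satisfying A2 and A3, and let $P^T_{j,g}$ be the law of $(y_1,\ldots,y_T)$. Define

$$T^*(\delta)=\min\Big\{T:\ \inf_{\hat j}\ \sup_{1\le j\le q,\ g\in\mathcal G(\delta)}P^T_{j,g}(\hat j\ne j)\le\tfrac14\Big\},$$

where the infimum is over all procedures.

In the spirit of [4], call $g$ *invertible* if the recursion $\hat\epsilon_t=y_t-g(\hat\epsilon_{t-j})$, $t\ge1$, satisfies $\hat\epsilon_t-\epsilon_t\to0$ almost surely and in mean square, for all starting values. Total variation distance is denoted by $d_{\rm TV}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

The first lemma is the $L_1$ Markov inequality of [6]. The second is a classical construction; see [9].

**Lemma 3.1.** *There is an absolute constant $C_H$ such that $\int_{-1}^1|f'|\le C_Hm^2\int_{-1}^1|f|$ for every polynomial $f$ of degree at most $m$.*

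**Lemma 3.2.** *There is an even probability density $k$ whose Fourier transform $\hat k$ vanishes outside $[-1,1]$, with $k\ge c$ on $[-1,1]$ and $k(x)\le Ce^{-\sqrt{|x|}/2}$ for all $x$.*

*Proof.* Take $k$ proportional to $\prod_{n\ge1}\operatorname{sinc}^2\{x/(4n^2)\}$, where $\operatorname{sinc}x=(\sin x)/x$. The product is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $\pi^2/12<1$. That gives the support of $\hat k$. The lower bound follows from $\operatorname{sinc}^2x\ge1-x^2/3$. Every factor is at most 1, and those with $n^2\le|x|/(4e)$ are at most $e^{-2}$, which gives the upper bound. □

### 3.2 A moving average that is almost independent

We construct a dither density, show that it hides the phase of one innovation, and then iterate along the series.

**Lemma 3.3.** *There is an absolute integer $C_0\ge1$ with the following property. For each integer $m\ge1$ and $W=C_0m^2$, there is a probability density $\rho$ that vanishes outside $[0,W)$, lies between $1/(2W)$ and $3/(2W)$ on $[0,W)$, and satisfies*

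$$\sum_{n\in\mathbb Z}\rho(x+n)f(x+n)=\frac1W\int_0^Wf \tag{3}$$

*for every real $x$ and every polynomial $f$ of degree less than $m$.*

*Proof.* Take $C_0\ge6C_H$. Rescaling Lemma 3.1 gives $\int_0^W|f'|\le\frac13\int_0^W|f|$.

Fix $x\in[0,1]$, and let sums run over $0\le n<W$. The difference between $f(x+n)$ and $\int_n^{n+1}f$ is at most $\int_n^{n+1}|f'|$. The same bound holds for the difference between $|f(x+n)|$ and $\int_n^{n+1}|f|$. Hence $\sum|f(x+n)|\ge\frac23\int_0^W|f|$, and

$$\Big|\int_0^Wf-\sum f(x+n)\Big|\le\frac13\int_0^W|f|\le\frac12\sum|f(x+n)|.$$

The quadrature error is thus a linear functional of the vector $(f(x+n))_n$, with norm at most $1/2$ on a subspace of $\ell_1^W$. By the Hahn–Banach theorem, there is $\xi\in[-1/2,1/2]^W$ such that

$$\int_0^Wf=\sum(1+\xi_n)f(x+n)$$

for all $f$ of degree less than $m$.

The admissible pairs $(x,\xi)$ form a compact set, so the lexicographically smallest solution $\xi(x)$ is a Borel function of $x$. Put $\rho(x+n)=\{1+\xi_n(x)\}/W$ for $0\le x<1$ and $0\le n<W$. Then (3) holds. Integrating it over $x\in[0,1)$ with $f=1$ shows that $\rho$ has mass one. □

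**Lemma 3.4.** *Let $V$ have density $\rho$ and be independent of $\epsilon\sim N(0,1)$. For $\lambda>0$, put $Y=\epsilon+\lambda V$ and $\Theta=\epsilon/\lambda\bmod1$. Let $Q_0$ be the law of $Y$ and $U$ the uniform law on $[0,1)$. Then*

$$d_{\rm TV}\{\mathcal L(Y,\Theta),\,Q_0\otimes U\}\le\eta:=\frac{(\lambda W/2)^m}{\sqrt{m!}}.$$

*Proof.* The density of $(Y,\epsilon/\lambda)$ at $(y,z)$ is $\phi(\lambda z)\rho(y/\lambda-z)$. Summing over $z\in\theta+\mathbb Z$ shows that the density of $(Y,\Theta)$ is $p_{y/\lambda-\theta}(y)$, where

$$p_x(y)=\sum_{n\in\mathbb Z}\rho(x+n)\,\phi\{y-\lambda(x+n)\}.$$

This has period one in $x$, and $Q_0$ has density $\int_0^1p_x(y)\,dx$. Changing variables from $\theta$ to $x$ for each fixed $y$, we find that the distance equals

$$\frac12\int_0^1\Big\|p_x-\int_0^1p_{x'}\,dx'\Big\|_1dx\le\frac12\sup_{x,x'}\|p_x-p_{x'}\|_1 .$$

Expand $\phi(y-s)$ in $s$ about $\lambda W/2$, through degree $m-1$. By (3), the polynomial part contributes the same function of $y$ to every $p_x$. For $0\le s\le\lambda W$, the integral remainder has $L_1(dy)$ norm at most $(\lambda W/2)^m\|\phi^{(m)}\|_1/m!$. The $m$th Hermite polynomial has second moment $m!$, so $\|\phi^{(m)}\|_1\le\sqrt{m!}$. Therefore $\|p_x-p_{x'}\|_1\le2\eta$. □

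**Theorem 3.5** (Near Independence)**.** *Assume A1. Let the integer $m\ge1$ and the number $0<\delta\le m^2/5$ satisfy*

$$4C_0m^2\le L^{1/r}(5\delta)^{1-1/r}. \tag{4}$$

*Then there are a bounded invertible $g\in\mathcal G(\delta)$ and a law $Q$ on $\mathbb R$ such that, for all $j$ and $T$,*

$$d_{\rm TV}(P^T_{j,g},Q^{\otimes T})\le T\,\frac{(3\delta)^m}{\sqrt{m!}}. \tag{5}$$

*Even if $g$ is known, every procedure has error probability at least $1-1/q-T(3\delta)^m/\sqrt{m!}$ at some lag. In particular,*

$$T^*(\delta)\ge\tfrac14\sqrt{m!}\,(3\delta)^{-m}. \tag{6}$$

*Proof.* Let $F:[0,W]\to[0,1]$ be the distribution function of $\rho$, and put

$$\psi(\theta)=F^{-1}\{2\operatorname{dist}(\theta,\mathbb Z)\},\qquad \lambda=5\delta/W\le1,\qquad g_0(x)=\lambda\psi(x/\lambda).$$

The function $\psi$ has period one, vanishes at the integers, and maps $U$ to the law with density $\rho$. Since $\rho\ge1/(2W)$, both $\psi$ and $g_0$ are $4W$-Lipschitz. Also $0\le g_0\le5\delta$. By (4),

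$$|g_0(x)-g_0(x')|\le(5\delta)^{1-r}(4W|x-x'|)^r\le L|x-x'|^r .$$

By Poisson summation, $\Theta_t=\epsilon_t/\lambda\bmod1$ has density at least $1-2\sum_{n\ge1}e^{-2\pi^2n^2}>0.99$. The variance of $\rho$ is at least $W^2/24$. Hence

$$\operatorname{var}g_0(\epsilon)\ge0.99(5\delta)^2/24>\delta^2 .$$

Now take $j=1$ and use $g_0$ in (1), so that $y_{t+1}=\epsilon_{t+1}+\lambda\psi(\Theta_t)$. Set

$$d_t=d_{\rm TV}\{\mathcal L(y_1,\ldots,y_t,\Theta_t),\,Q_0^{\otimes t}\otimes U\}.$$

Lemma 3.4 gives $d_0\le\eta$. The passage from time $t$ to time $t+1$ is a Markov kernel, and it maps $Q_0^{\otimes t}\otimes U$ to $Q_0^{\otimes t}\otimes\mathcal L(Y,\Theta)$. Markov kernels do not increase total variation, so $d_{t+1}\le d_t+\eta$ by Lemma 3.4. At the last step we discard $\Theta_T$, which incurs no further error because $Y$ has law $Q_0$. Thus

$$d_{\rm TV}(P^T_{j,g_0},Q_0^{\otimes T})\le T\eta,\qquad \eta=(2.5\delta)^m/\sqrt{m!}, \tag{7}$$

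for $j=1$. For general $j$, the residue classes of $t$ modulo $j$ carry independent copies of the lag-one process. Their lengths add up to $T$, so (7) holds for every $j$.

It remains to secure invertibility and centring. Let $R$ be a large multiple of $\lambda$, and put $g_1=g_0\mathbf 1_{[-R,R]}$. Since $g_0(\pm R)=0$, the function $g_1$ obeys the same Lipschitz and range bounds as $g_0$, and so satisfies A2. Choose $R$ so large that

$$\operatorname{var}g_1(\epsilon)\ge\delta^2\qquad\text{and}\qquad\eta+P(|\epsilon|>R)\le(3\delta)^m/\sqrt{m!}.$$

Samples generated from $g_0$ and $g_1$ with the same innovations differ with probability at most $TP(|\epsilon|>R)$. Therefore $g=g_1-Eg_1(\epsilon)$ belongs to $\mathcal G(\delta)$ and satisfies (5), with $Q$ a translate of $Q_0$.

For this $g$, the residual recursion satisfies $|\hat\epsilon_t-\epsilon_t|\le5\delta$ for all $t\ge1$. When $|\epsilon_t|>R+5\delta$, we have $g(\hat\epsilon_t)=g(\epsilon_t)$, and the recursion is exact at times $t+j,t+2j,\ldots$. This happens almost surely in each residue class. Bounded convergence then shows that $g$ is invertible.

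Finally, the probabilities $Q^{\otimes T}(\hat j=j)$ add up to at most one, so one of them is at most $1/q$. Applying (5) at that lag gives the error bound, and (6) follows because $q\ge2$. □

The bound on $d_t$ explains why proxies cannot help. Under $g_0$, and for $t\ll1/\eta$, the whole observed past is almost independent of the next moving-average term.

### 3.3 Sharpness of the lower bound

Let $r>1/2$ in the next two lemmas. Let $g$ satisfy A2 and $Eg(\epsilon)=0$, and write

$$\sigma^2=Eg(\epsilon)^2>0,\qquad \Lambda=\Lambda(\sigma)=2+L^{1/r}\sigma^{1-1/r},\qquad b=1/\log(1/\sigma).$$

Throughout both lemmas, $\sigma$ is below a threshold $\sigma_0<1$ that depends only on $r$ and $L$. In particular we may assume

$$\Lambda\le\sigma^{-1/(2r)},\qquad\text{where } 1/(2r)<1. \tag{8}$$

Centring and A2 give $|g(x)|\le L(2+|x|)$. Hence $|g(x)|e^{-x^2/8}$ attains its maximum at some point $x_0$; put $A=|g(x_0)|$. Replacing $g$ by $-g$ only changes $|D(u,v)|$ into $|D(-u,v)|$, so we assume $g(x_0)=A$.

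The first lemma finds an interval on which the factor $G$ in (2) is not too small. The second shows that $H$ cannot be too small throughout that interval.

**Lemma 3.6.** *We have $\sigma/2\le A\le1/\sigma$ and $\phi(x_0)\ge\sigma^5$. For $|h|\le b$,*

$$\frac12\le\frac{\phi(x_0+h)}{\phi(x_0)}\le2,\qquad \frac{|g(x_0+h)|}A\le1+\frac{|h|}b,\qquad \frac{g(x_0+h)}A\ge1-\Big(\frac{2\Lambda|h|}A\Big)^r. \tag{9}$$

*Moreover, for an absolute constant $M\ge1$, there is a point $u_0$ with*

$$|u_0|\le K:=\max(2M\Lambda/A,\,1/\sigma)\le\sigma^{-2}/2$$

*such that $|G(u)|\ge\sigma^9$ whenever $|u-u_0|\le\sigma^9$.*

*Proof.* The choice of $x_0$ gives

$$|g(x)|\le Ae^{(x^2-x_0^2)/8}. \tag{10}$$

In particular $|g\phi|\le A$ everywhere. Since $Ee^{\epsilon^2/4}=\sqrt2$, we also have $\sigma\le2Ae^{-x_0^2/8}$. Together with $A\le L(2+|x_0|)$, this yields $x_0^2\le9\log(1/\sigma)$ for small $\sigma$. The bounds on $A$ and $\phi(x_0)$ follow.

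Since $|x_0|b\to0$ as $\sigma\to0$, the first part of (9) is immediate, and the second follows from (10). The third follows from A2, because $A\ge\sigma/2$ implies $(L/A)^{1/r}\le2\Lambda/A$.

Choose $M$ so that $M^{-1/2}\int(1+|x|)k(x)\,dx\le1/16$. Then $\int|x/M|^rk(x)\,dx\le1/16$, and (8) gives $K\le\sigma^{-2}/2$. Consider

$$J=\int(g\phi)(x_0+x/K)\,k(x)\,dx .$$

For $|x|\le Kb$, (9) gives

$$(g\phi)(x_0+x/K)\ge A\phi(x_0)\big(\tfrac12-2|x/M|^r\big).$$

Since $Kb\ge b/\sigma$, the remaining set has $k$-mass $o(\sigma^5)$, and $|g\phi|\le A$ there. Thus $J\ge A\phi(x_0)/4$.

By Fourier inversion and the support of $\hat k$, we have $|J|\le(K/\pi)\max_{|u|\le K}|G(u)|$. The maximum is therefore at least $\pi\sigma^8/4\ge2\sigma^9$. Take $u_0$ to be a maximizer, and use $|G'|\le E|\epsilon g(\epsilon)|\le\sigma\le1$. □

**Lemma 3.7.** *There is an absolute constant $C_1\ge2$ such that, for $0<\sigma\le\sigma_0$,*

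$$\max_{|u|,|v|\le\sigma^{-2}}|D(u,v)|\ge\sigma^{C_1\sqrt\Lambda\log\Lambda}.$$

*Proof.* For $|v|\le1/\sigma$ we have $|\chi(v)|\ge1-v^2\sigma^2/2\ge1/2$. If $|u_0|\le1/\sigma$, then $|D(u_0,0)|\ge\sigma^9/2$, which suffices. We may therefore assume $A|u_0|\le2M\Lambda$.

Put

$$a=\frac1{8M\Lambda},\qquad \tau=\sigma^{10},\qquad m=\lceil C_2a^{-1/2}\log(1/a)\rceil,$$

with an absolute constant $C_2$ to be chosen below. Then $A|u_0|a\le1/4$ and $m\le C\sqrt\Lambda\log\Lambda$. By (8), both $m\sqrt\sigma$ and $\sigma/a$ are bounded by a fixed positive power of $\sigma$.

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. Define

$$z(x)=\frac12+2a+\frac{\sin\{\tau g(x)\}}{2\tau A}$$

and

$$I=\int e^{iu_0\{g(x)-A\}}\,\mathsf T_m\{z(x)\}\,\phi(x)\,\frac1\sigma k\Big(\frac{x-x_0}\sigma\Big)dx .$$

The polynomial magnifies the region where $g$ is close to $A$, and there the exponential factor hardly rotates. We bound $I$ from both sides.

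*Upper bound.* As a trigonometric polynomial in $\tau g(x)$, the function $z$ has absolute coefficient sum at most $1+\sigma^{-11}$. The recursion $\mathsf T_{n+1}(z)=2z\mathsf T_n(z)-\mathsf T_{n-1}(z)$ then gives

$$\mathsf T_m\{z(x)\}=\sum_{|n|\le m}c_ne^{in\tau g(x)},\qquad \sum|c_n|\le\{3(1+\sigma^{-11})\}^m\le\sigma^{-12m}. \tag{11}$$

Writing $k$ by Fourier inversion, we obtain

$$|I|\le\sigma^{-12m-1}\max_{|n|\le m,\ |v|\le1/\sigma}|H(u_0+n\tau,v)|. \tag{12}$$

*Lower bound.* Write $h=x-x_0$ and $s=g(x)/A$. For $|h|\le b$ we have $|s|\le2$, so

$$\Big|\frac{\sin(\tau g)}{\tau A}-s\Big|\le\frac43\tau^2A^2\le a.$$

Consequently,

$$\frac{1+s+3a}2\le z\le\frac{1+s+5a}2\qquad(|h|\le b). \tag{13}$$

Let $\Phi(x)=\cos[u_0\{g(x)-A\}]\,\mathsf T_m\{z(x)\}$. We consider three ranges of $h$.

(i) Suppose $|h|\le ab$. Then $|s|\le1+a$ by (9), and $z>0$ by (13). If $z\le1$, then $|\Phi|\le1$. If $z>1$, then $s>1-5a$, so $|u_0(g-A)|\le5/4$ and $\Phi\ge\mathsf T_m(z)/4>0$. In both cases $\Phi\ge-1$.

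(ii) Suppose $|h|\le\sigma a^3$, a subrange of (i). Then $2\Lambda|h|/A\le4\Lambda a^3\le a^2$. Since $2r>1$, (9) gives $s\ge1-a$, and hence $z\ge1+a$. As $\operatorname{arccosh}(1+a)\ge\sqrt a$, we get $\Phi\ge e^{m\sqrt a}/8$.

(iii) Suppose $|h|>ab$. If $|h|\le b$, then (9) and (13) give $|z|\le1+3|h|/b$. As $\operatorname{arccosh}(1+x)\le\sqrt{2x}$, it follows that $|\mathsf T_m(z)|\le\exp(m\sqrt{6|h|/b})$. If $|h|>b$, then (11) gives $|\mathsf T_m(z)|\le\exp(12m/b)$. For small $\sigma$,

$$m\sqrt{6/b}\le\tfrac14\sigma^{-1/2}\qquad\text{and}\qquad12m/b\le\tfrac14\sqrt{b/\sigma}.$$

In both cases, therefore, $|\Phi|\le\exp(\frac14\sqrt{|h|/\sigma})$. By Lemma 3.2, the contribution of this range to $\operatorname{Re}I$ is at most

$$C\int_{|x|>ab/\sigma}e^{-\sqrt{|x|}/4}dx\le\sigma^5\le\phi(x_0)$$

in absolute value.

Combining the three ranges with (9) and the lower bound on $k$ gives

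$$\operatorname{Re}I\ge\phi(x_0)\big(ca^3e^{m\sqrt a}-3\big).$$

The constant $c$ here depends only on $k$, and $a\le1/8$. An absolute choice of $C_2$ therefore makes $\operatorname{Re}I\ge\phi(x_0)\ge\sigma^5$.

By (12), there are $u=u_0+n\tau$ with $|n|\le m$, and $|v|\le1/\sigma$, such that $|H(u,v)|\ge\sigma^{12m+6}$. Since $m\tau\le\sigma^9$, Lemma 3.6 gives $|G(u)|\ge\sigma^9$ and $|u|\le\sigma^{-2}$. It follows from (2) that $|D(u,v)|\ge\sigma^{12m+15}/2$. □

**Theorem 3.8** (Minimax Sample Size)**.** *Consider model (1) under A1–A3, with $q\ge2$, $r$ and $L$ fixed. The following hold for all sufficiently small $\delta$.*

(i) *Lipschitz components: there are absolute constants $c,C,L_0$ such that, if $r=1$ and $L\ge L_0$,*
$$\delta^{-c\sqrt L}\le T^*(\delta)\le\delta^{-C\sqrt L\log L}.$$

(ii) *Hölder components: let $0<r<1$ and $\kappa=(1-r)/(2r)$. Then*
$$\log T^*(\delta)\ge c'\delta^{-\kappa}\log(1/\delta),$$
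*and, if $r>1/2$,*
$$\log T^*(\delta)\le C'\delta^{-\kappa}\log^2(1/\delta),$$
*where $c',C'>0$ depend only on $r$ and $L$.*

*The lower bounds remain true when $\mathcal G(\delta)$ is restricted to bounded invertible functions.*

*Proof.* For the lower bounds, apply Theorem 3.5 with the largest $m$ allowed by (4). In (i), $m\ge c\sqrt L$ once $L\ge L_0:=4C_0$. In (ii), $m$ is of order $\delta^{-\kappa}$. Both claims follow from (6).

For the upper bounds, run the procedure of Section 2 with

$$B=\delta^{-2},\qquad \gamma=\delta^{C_1\sqrt{\Lambda(\delta)}\log\Lambda(\delta)}\le\delta .$$

We claim that $\max_{[-B,B]^2}|D|\ge\gamma$ for all $g\in\mathcal G(\delta)$. When $\delta\le\sigma\le\sigma_0$, this follows from Lemma 3.7, since $\Lambda$ is nonincreasing.

The centred functions satisfying A2 with $\sigma\ge\sigma_0$ form a compact set under locally uniform convergence. This follows from the Arzelà–Ascoli theorem and dominated convergence, using $|g(x)|\le L(2+|x|)$. For each such function, $G$ is entire and not identically zero, while $\chi\ne0$ near the origin. Hence $\max_{|u|\le1}|D(u,0)|$ is positive. It is also lower semicontinuous in $g$, so it has a positive lower bound on this set that does not depend on $\delta$. The claim follows for small $\delta$.

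Next, $Ey_t^2\le v_0:=1+9L^2$, and the first partial derivatives of $D$ are bounded by $v_0$. Thus

$$\max_\Gamma|D|\ge\gamma-2v_0\gamma^2\ge3\gamma/4.$$

Since $D_\ell\equiv0$ for $\ell>j$, the procedure is correct whenever $|\hat D_\ell-D_\ell|<\gamma/4$ on $\Gamma$ for all $\ell$.

The summands of $\hat D_\ell$ are $3q$-dependent, so $E|\hat D_\ell-D_\ell|^2\le(6q+1)v_0/(T-2q)$. Also $|\Gamma|\le9B^2\gamma^{-4}\le9\gamma^{-8}$. Chebyshev's inequality and a union bound show that the error probability is at most

$$\frac{144\,q(6q+1)v_0}{(T-2q)\gamma^{10}}.$$

For $T=\lceil\gamma^{-11}\rceil$, this tends to zero with $\delta$. Finally, $\Lambda(\delta)=2+L$ in (i), while $\Lambda(\delta)$ is of order $\delta^{-2\kappa}$ in (ii). □

## 4. FURTHER EXAMPLES

*A strong signal.* The difficulty is not confined to weak components. Take $r=1$, fix any $\delta>0$, and let $L$ grow. Applying (6) with $m=\lfloor\sqrt{L/(4C_0)}\rfloor$ and using Stirling's formula gives

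$$T^*(\delta)\ge\exp(c\sqrt L\log L)$$

for all large $L$. With $\delta=10$, the hidden term accounts for more than 99% of the variance of $y_t$.

*A known lag.* Revealing $j$ does not restore the regression rate for estimating $g$. In the proof of Theorem 3.5, the shifted function $\tilde g_0(x)=g_0(x+\lambda/2)$ also satisfies A2 and (7), with the same $Q_0$. The shift replaces $F^{-1}(s)$ by $F^{-1}(1-s)$, and $\rho\le3/(2W)$ implies

$$|F^{-1}(s)-F^{-1}(1-s)|\ge\tfrac23W|2s-1|.$$

Therefore

$$E\{g_0(\epsilon)-\tilde g_0(\epsilon)\}^2\ge0.99\cdot\tfrac4{27}(5\delta)^2>\delta^2 .$$

Under one of these two functions, any estimator has $L_2(\phi)$ error at least $\delta/2$ with probability at least $1/2-T\eta$. Thus, for $r<1$, no polynomial estimation rate holds uniformly over the functions satisfying A2.

*Exact independence.* The innovations in [3] need only be martingale differences with constant conditional variance and finite fourth moment. In that generality, and without continuity of $g$, even pointwise consistency is impossible.

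**Proposition 4.1.** *There are i.i.d. centred innovations with all moments finite, and a Borel function $g$ with $g(\epsilon)$ distributed as $\epsilon$, such that the process (1) is i.i.d., with the same law for every $j$.*

*Proof.* Let $\epsilon$ have the density $k$ of Lemma 3.2, with quantile function $F_k^{-1}$. Since $\hat k(2\pi n)=0$ for integers $n\ne0$, the phase $\Theta=\epsilon\bmod1$ is uniform. Put $g(x)=F_k^{-1}(x\bmod1)$, with $g=0$ at the integers. Then $g(\epsilon)$ has density $k$.

Let $V$ be an independent copy of $g(\epsilon)$, and put $Y=\epsilon+V$. For every real $u$ and every integer $n\ne0$,

$$Ee^{iuY+2\pi in\Theta}=\hat k(u)\,\hat k(u+2\pi n)=0 .$$

Hence $Y$ and $\Theta$ are independent. The induction leading to (7) now applies with $\eta=0$, so the $y_t$ are i.i.d. with density $k*k$. □

## 5. CONCLUSION

For Lipschitz and rougher components, no procedure for additive ARMA models can match the uniform guarantees of additive regression without further assumptions. With one active lag and Gaussian innovations, the exponent of the minimax sample size grows like $\sqrt L$, up to a logarithm, over Lipschitz classes. Below Lipschitz smoothness, the sample size is exponential in a power of $1/\delta$.

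Invertibility alone does not remove the barrier. Our examples are invertible, but the argument for this waits for an extremely rare innovation. The lower bounds therefore do not cover classes with a common speed of inversion, such as uniform contractions.

Three questions are left open here. The upper and lower bounds on $\log T^*$ differ by a logarithmic factor. The upper bound is proved only for one active lag and $r>1/2$. Finally, we do not know whether a comparable barrier arises for smoother components when several lags are active.
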